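# SELECTING THE LARGEST CONDITIONAL VALUE-AT-RISK LEVEL WITH FEWER SAMPLES THAN ASSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A limit on Conditional Value-at-Risk (CVaR) assigns to each portfolio a level, the highest confidence at which the limit is met. We consider a bandit whose arms are markets of $d$ assets, ranked by the level of their best long-only portfolio. Finding such a portfolio takes order $d$ samples. We prove that its level can be estimated, and a nearly best market selected, from $o(d)$ samples, under only a moment bound and a nondegeneracy condition. The saving is an iterated logarithm of $d$, and we prove that no larger kind of saving is possible. For Gaussian arms, the number of nested logarithms at accuracy $\varepsilon$ is of exact order $\log(1/\varepsilon)$, and the best accuracy attainable with $d$ samples is $\exp(-\Theta(\log^* d))$.

## 1 INTRODUCTION

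In best-arm identification, an agent samples from $S$ unknown distributions and must name one that is nearly best. Successive elimination (Even-Dar, Mannor, and Mansour 2006) does this when arms are ranked by their means. Hepworth, Atkinson, and Szechtman (2017) adapted it to a CVaR constraint: for a scalar loss $X$ and a limit $C$, they solve $E[X\mid X>x]=C$ and rank arms by the root $x$ or by the level $P(X\le x)$. For scalar losses ranked by CVaR itself, Agrawal, Koolen, and Juneja (2021) found the optimal cost as the error probability vanishes.

In those works the portfolio behind each arm is fixed. Here an arm is a vector $X$ of $d$ asset losses, and the agent may hold any long-only portfolio of them. Put $Z=X-C\mathbf 1$. By the minimization formula for the buffered probability of exceedance (Mafusalov and Uryasev 2018), the highest level $\alpha$ that a portfolio reaches satisfies

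$$1-\alpha=\min_{\lambda\ge0}F(\lambda),\qquad F(\lambda)=E(1+\langle\lambda,Z\rangle)_+ . \tag{1}$$

We take (1) as the definition of $\alpha$.

Hepworth, Atkinson, and Szechtman (2017) also propose ranking marketing campaigns by the fraction of their audience that attains a given average quality. With $d$ quality attributes this is the same problem, since minimax duality turns (1) into

$$1-\alpha=\max\{E\,u(Z):\ 0\le u\le1,\ E[u(Z)Z]\ge0\}.$$

With equality constraints, the right side is the zonoid depth of Koshevoy and Mosler (1997).

We ask whether arms can be ranked with fewer samples than it takes to solve (1). The asymptotics of Mafusalov, Shapiro, and Uryasev (2018) keep $d$ fixed. For growing $d$, the closest work is Kong and Valiant (2018). They estimate the optimal value of unconstrained least squares from $o(d)$ samples, and treat classification for Gaussian covariates under a logistic model. For nonsmooth functionals that are sums over coordinates, polynomial approximation saves one logarithm (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011; Valiant and Valiant 2011). Blanchard, Carpentier, and Gutzeit (2018) treat testing for the orthant up to logarithmic factors.

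Problem (1) is neither quadratic nor separable. To our knowledge, no $o(d)$ bound was available for it, nor any lower bound beyond $d/\log d$. We show that $o(d)$ samples suffice at every fixed accuracy, whereas $d/\log\log\cdots\log d$ samples, with any fixed number of logarithms, fail at some fixed accuracy. Section 2 gives the upper bound and Section 3 the lower bound. Proofs are in the appendices.

## 2 SELECTING THE LARGEST CVAR LEVEL

A sample from arm $s\in\{1,\dots,S\}$ is an independent copy of the vector $Z_s$, whose law is unknown. Its level is $\alpha_s$ and its gap is $\Delta_s=\max_{s'}\alpha_{s'}-\alpha_s$. We omit $s$ when a single arm is discussed. For known constants $\nu,\zeta\in(0,1]$, and with $|\cdot|$ the Euclidean norm, we assume:

**A1.** $E|\langle\lambda,Z\rangle|^{2+\nu}\le|\lambda|^{2+\nu}$ for all $\lambda\in\mathbb R^d$.

**A2.** $E\langle\lambda,Z\rangle_+\ge\zeta|\lambda|$ for all $\lambda\in\mathbb R^d$.

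Rescaling $Z$ leaves $\alpha$ unchanged, so the constant in A1 is a normalization. For $d=1$, both conditions follow, after rescaling, from the bounded support and positive density assumed by Hepworth, Atkinson, and Szechtman (2017). By A1, $E[ZZ^\top]\preceq I$ and $F$ is 1-Lipschitz. By A2 and $F(0)=1$, there is a minimizer $\lambda^*$ with $|\lambda^*|\le1/\zeta$.

Projected gradient descent would solve (1) if it had many more than $d$ samples. We cannot compute its iterates, but we can generate a vector with the law of *an iterate plus very large Gaussian noise*. Such a vector is useless as a portfolio. However, the noise has a known law, so it can be removed from the single number $F(\lambda)$. Each iteration exponentiates the noise level a bounded number of times, which produces the iterated logarithm.

### 2.1 Algorithm

Write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and let $\log^*d$ be the least $k$ with $\log^{(k)}d\le1$.

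**Theorem 1** Under A1 and A2 there is $K=K(\nu,\zeta)$ with the following property. Let $0<\varepsilon<1$, let $k\ge K\varepsilon^{-2}$ be an integer, and suppose $\log^{(k)}d\ge1$. Then there is an estimator $\hat\alpha$ that draws at most

$$\frac{d}{\log^{(k)}d}$$

samples and satisfies $P(|\hat\alpha-\alpha|\le\varepsilon)\ge9/10$. For Gaussian arms with unknown mean and covariance, $k\ge K\log(2/\varepsilon)$ suffices.

Algorithm 1 uses this estimator within successive elimination.

**Algorithm 1** Sequential CVaR Level Elimination

```
Set 𝒜 = {1,...,S}
for j = 1,...,⌈log₂(1/ε)⌉ do
  for arm s ∈ 𝒜 do
    Run the estimator of Theorem 1 at accuracy 2^(−j−2),
      independently ⌈4 log(2Sj²/δ)⌉ times, and take the median
  end for
  Delete the arms whose median trails the largest by more than 2^(−j−1)
end for
Return any arm in 𝒜
```

By Hoeffding's inequality, all medians are within their accuracies with probability at least $1-\delta$. On that event a best arm survives, and arm $s$ is gone once $2^{-j}<\Delta_s$. The returned arm therefore has gap at most $\varepsilon$. For fixed $\varepsilon$ and large $d$, the total number of samples is

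$$O\!\left(S\log(S/\delta)\,\frac{d}{\log^{(k)}d}\right),\qquad k=O(\varepsilon^{-2}).$$

Reversing the comparison selects the smallest level, as the marketing application requires.

## 3 THE COST OF SELECTING AMONG GAUSSIAN ARMS

Let $Z\sim N(-\mu,\Sigma)$, and let $r\ge0$ be its best long-only Sharpe ratio, so that

$$r^2=\max_{\lambda\ge0}\{2\langle\mu,\lambda\rangle-\lambda^\top\Sigma\lambda\}. \tag{2}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $\alpha=\Phi(z)$, where $r=\phi(z)/(1-\Phi(z))$, and $\alpha=0$ if $r=0$. We have $dr/dz=r(r-z)\in(0,1)$. Hence $d\alpha/dr=(1-\Phi(z))/(r-z)$ is bounded on bounded sets, and it is at least $\phi(z)\ge r/2$ when $r\le1/2$. In particular,

$$\alpha(r)-\alpha(r')\ge(r^2-r'^2)/4\qquad(0\le r'\le r\le1/2). \tag{3}$$

Finding a good portfolio takes order $d$ samples. To see this, let $Z=(g-\kappa b)/2$, where $g$ is standard Gaussian, $\kappa=1/(10\sqrt d)$, and the unknown $b$ is uniform on $\{\pm1\}^d$. Given $n$ samples, the coordinates of $b$ are independent, and each posterior mean has second moment at most $n\kappa^2+n^2\kappa^4$. Any unit vector $\lambda$ computed from the samples therefore has

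$$E\langle\lambda,\kappa b\rangle^2\le\kappa^2\{1+d(n\kappa^2+n^2\kappa^4)\}.$$

Its Sharpe ratio tends to zero when $n=o(d)$, while the best ratio tends to $1/(10\sqrt2)$.

Theorem 1 thus separates selection from optimization. The next result shows how narrow the separation is.

**Theorem 2** There is an absolute constant $K$ with the following property. Let $k,n\ge1$ be integers, suppose $\log^{(k)}d\ge K$, and put

$$\varepsilon=K^{-k}\min\left\{1,\frac{d}{n(\log^{(k)}d)^2}\right\}.$$

There is a covariance matrix $\Sigma$, of condition number at most 9, such that every algorithm that knows $\Sigma$ and draws at most $n$ samples fails on some pair of Gaussian arms with covariance $\Sigma$. The arms satisfy A1 and A2 with $\nu=1$ and $\zeta=1/25$, their levels differ by more than $\varepsilon$, and the worse one is returned with probability above $1/3$.

Fix $\zeta\le1/25$, and consider two arms and success probability $2/3$. For Gaussian arms, small fixed $\varepsilon$ and large $d$, the two theorems bound the minimax number of samples $n^*$ by

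$$\frac{d}{\log^{(k_1)}d}\le n^*(d,\varepsilon)\le\frac{2d}{\log^{(k_2)}d},\qquad k_1,k_2=\Theta(\log(1/\varepsilon)).$$

Next, let $\varepsilon^*(d)$ be the best accuracy attainable with $d$ samples. Take $k=\log^*d-2$ in Theorem 1 and the largest permitted $k$ in Theorem 2. For Gaussian arms this gives

$$\varepsilon^*(d)=\exp(-\Theta(\log^*d)).$$

Under A1 and A2 alone, it gives $\exp(-K\log^*d)\le\varepsilon^*(d)\le K(\log^*d)^{-1/2}$.

## 4 CONCLUDING REMARKS

The proof of Theorem 1 needs only A1, a convex 1-Lipschitz loss, and a minimizer of bounded norm. The sign constraint can also be dropped. The theorem therefore covers zonoid depth and, without any model for the labels, the optimal hinge or logistic risk of a linear classifier.

These results concern orders of growth. The dimensions they require are astronomical, and Theorem 2 shows that this is unavoidable at high accuracy. For non-Gaussian arms, we have only placed the number of logarithms between orders $\log(1/\varepsilon)$ and $\varepsilon^{-2}$. Markets with a dominant factor are excluded by A1 and A2.

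## 5 APPENDICES

The constant $K$ may change between occurrences. It depends only on $\nu,\zeta$ in Appendix A and is absolute in Appendix B. The letter $g$ denotes standard Gaussian vectors, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The norm $\|\cdot\|$ is the operator norm of a matrix or the total variation norm of a measure.

Both proofs use the probability density

$$w(x)\propto\left(\frac{\sin(x/16)}{x/16}\right)^{16}.$$

Its Fourier transform $\hat w$ is of class $C^{14}$ and is supported on $[-1,1]$. We write $W$ for an independent variable with density $w$.

### A. Proof of Theorem 1

A *$\sigma$-view* of a possibly random $\lambda\in\mathbb R^d$ is a vector with the law of $\lambda+\sigma g/\sqrt d$, where $g$ is independent of $\lambda$. The following lemma is proved after the theorem.

**Lemma 5.1** Let $0<\eta\le1/2$ and $0<h\le1/\eta$, and let $c\ge\eta^{-2}$ be an integer. Suppose $\sigma\ge\max(c,K)$ and $d\ge\exp^{(3)}(\sigma)$. There are two randomized procedures that depend on neither $\lambda$ nor the law of $Z$. Each takes a $\sigma$-view of a fixed $\lambda$ and draws at most $2d/(c\eta^2)$ samples on average.

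(a) Given a measurable $\psi:\mathbb R\to[-1,1]$, put $G(\lambda)=E[Z\psi(\langle\lambda,Z\rangle+\eta W)]$. The output of STEP is within $Kc/d$ in total variation of an $\exp^{(3)}(\sigma)$-view of a random vector

$$\lambda'=(\lambda-hG(\lambda))_++e,\qquad E|e|^2\le K(1+h^2)\eta^2 .$$

(b) Given a 1-Lipschitz $\ell$ with $\ell(0)=1$, the output of VALUE is within $K\eta(1+|\lambda|)$ of $E\ell(\langle\lambda,Z\rangle)$ with probability at least $0.99$.

Start from a $c$-view of $\lambda_0=0$, which is pure noise, and apply STEP up to $T$ times. Let $(\lambda_t)$ be the Markov chain with the transition in (a), and let $(e_t)$ be its errors. By induction, the $t$th output is within $Ktc/d$ of an $\exp^{(3t)}(c)$-view of $\lambda_t$. We may therefore analyze the chain.

*General arms.* Take

$$\ell(q)=(1+q)_+,\quad \psi(q)=I(q>-1),\quad T=\lceil K\varepsilon^{-2}\rceil,\quad h=T^{-1/2},\quad \eta=T^{-4}.$$

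Then $G$ is the gradient of the convex function $F_\eta(\lambda)=E\ell(\langle\lambda,Z\rangle+\eta W)$. Also $|G|\le1$ and $|F_\eta-F|\le K\eta$.

Except with probability $KT\eta$, all $|e_t|\le\sqrt\eta$. In that case $|\lambda_t|\le2T$, and

$$|\lambda_{t+1}-\lambda^*|^2\le|\lambda_t-\lambda^*|^2-2h\{F_\eta(\lambda_t)-F_\eta(\lambda^*)\}+h^2+KT\sqrt\eta .$$

Summing shows that the average of $F(\lambda_t)-F(\lambda^*)$ over $0\le t<T$ is at most $K/\sqrt T$. Each term is at least $-\sqrt\eta$, because $\lambda_t$ is within $\sqrt\eta$ of the orthant.

By Markov's inequality, a uniformly random $t$ has $|F(\lambda_t)-F(\lambda^*)|\le\varepsilon/2$ with probability at least $0.99$. Apply VALUE at that time and subtract the result from 1.

*Gaussian arms.* Optimizing along rays gives

$$\min_{\lambda\ge0}E(1+\langle\lambda,Z\rangle)^2=1/(1+r^2).$$

The minimizer $\lambda^\dagger$ has norm at most $1/\zeta$, and the minimum equals $E(1+\langle\lambda^\dagger,Z\rangle)$. Since $\zeta^2I\preceq E[ZZ^\top]\preceq I$, the map $\lambda\mapsto(\lambda-E[Z(1+\langle\lambda,Z\rangle)])_+$ contracts toward $\lambda^\dagger$ by the factor $1-\zeta^2$.

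Take $h=\eta^{-1/4}$, and let $\psi(q)$ be $(1+q)/h$ clipped to $[-1,1]$. Then

$$|h\psi(q+\eta W)-(1+q)|\le\eta|W|+(1+q)^2/h .$$

By Gaussian fourth moments, $hG(\lambda)$ is within $K\eta^{1/4}$ of $E[Z(1+\langle\lambda,Z\rangle)]$ whenever $|\lambda|\le3/\zeta$. Except with probability $KT\sqrt\eta$, all $|e_t|\le\sqrt\eta$. For small $\eta$, induction then gives

$$|\lambda_t-\lambda^\dagger|\le(1-\zeta^2)^t/\zeta+K\eta^{1/4}.$$

Choose $T=\lceil K\log(2/\varepsilon)\rceil$ and $\eta=(\varepsilon/K)^8$. At time $T$, VALUE with $\ell(q)=1+q$ estimates $1/(1+r^2)$ to within any prescribed constant multiple of $\varepsilon^2$. By A1 and A2, $r\le K$, and on that range $\alpha$ is Lipschitz in $r$. This determines $\alpha$ to within $\varepsilon$.

*Sample count.* Let $\omega=\log^{(k)}d$ and $c=\lceil200(T+1)\omega/\eta^2\rceil$. The expected number of samples is at most $d/(100\omega)$. Stop if more than $d/\omega$ are requested, which has probability at most $0.01$.

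In both cases $c\le K\varepsilon^{-K}\omega\le\exp^{(j)}(\omega)$ for $j=\lceil K\log(2/\varepsilon)\rceil$. So $k\ge3T+3+j$ implies $d\ge\exp^{(3T+3)}(c)$. This justifies every use of Lemma 5.1 and makes $KTc/d\le0.01$. The failure probabilities sum to less than $0.1$. ∎

The proof of Lemma 5.1 combines deconvolution kernels (Stefanski and Carroll 1990) with signed extrapolation to a larger sample (Good and Toulmin 1956). Splitting a Gaussian observation and converting between experiments by kernels are familiar from statistical reductions (Brennan, Bresler, and Huleihel 2018; Lou, Bresler, and Pananjady 2024). Here the kernels must be exactly nonnegative, because an approximation error in every coordinate would be amplified by later steps. A rare heavy-tailed perturbation achieves this.

For $0<\tau\le1/2$, let

$$\chi=(1-\tau)\delta_0+\tau\,\frac{2\,dx}{\pi(1+x^2)^2}.$$

This law has mean zero and variance $\tau$.

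**Lemma 5.2** Let $\rho$ be a signed measure on $\mathbb R$ with $\rho(\mathbb R)\ge1/2$ and $\int(1+|x|)^{11}|\rho|(dx)\le M$. If $v\ge(KM/\tau)^3$, then $\rho*\chi*\phi_v\ge0$.

*Proof of Lemma 5.2:* Put $p=\chi*\phi_v$ and $\tilde p(y)=\int e^{|y-x|/v}\phi_v(y-x)\chi(dx)$. Then

$$\frac{\tau}{K(v+|y|)^4}\le p(y)\le\tilde p(y)\le\frac{Kv^3}{(v+|y|)^4}. \tag{4}$$

For the lower bound, integrate the continuous part of $\chi$ over $|x-y|\le v$. The upper bound is immediate for $|y|\le v$. For $|y|>v$, split the integral at $|x|=|y|/2$.

Jensen's inequality and (4) give

$$|p'/p|\le v^{-1}\log(\tilde p/p)\le v^{-1}\log(Kv^3/\tau).$$

Hence $|p(y-x)/p(y)-1|\le2v^{-1/2}\log(Kv^3/\tau)$ for $|x|\le\sqrt v$. For $|x|>\sqrt v$, (4) bounds the same quantity by

$$Kv^3\tau^{-1}(1+|x|)^4\le K\tau^{-1}v^{-1/2}(1+|x|)^{11}.$$

Its integral against $|\rho|$ is thus at most $KM\tau^{-1}v^{-1/3}\le1/2$, and $(\rho*p)(y)\ge p(y)(\rho(\mathbb R)-1/2)\ge0$. ∎

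Let $N=\lceil d/\eta^2\rceil$ and $Z'=Z\,I(|Z|\le\sqrt d/\eta)$. Mark each of $N$ slots independently with probability $1/c$. In a marked slot, draw a copy $z_i$ of $Z'$. In the other slots, set $z_i=0$. This uses $N/c\le2d/(c\eta^2)$ samples on average.

**Lemma 5.3** There is a deterministic $\Lambda\in[1,Kc]$ with the following property. Call $z=(z_1,\dots,z_N)$ *good* if $\|\sum_iz_iz_i^\top\|\le\Lambda^2d$, and let $j(z)$ be the least number of entries that must be set to zero to make $z$ good. Then $E(2c)^{j(z)}\le1+Kc/d$.

*Proof of Lemma 5.3:* We use the following consequence of Tikhomirov (2018). Let $Y_1,\dots,Y_N$, with $N\ge2d$, be i.i.d. centered isotropic vectors whose one-dimensional marginals have $(2+\nu)$th moments bounded by a constant. Then, with probability at least $1-1/d$,

$$\Big\|\sum_iY_iY_i^\top\Big\|\le K\big(N+\max_i|Y_i|^2\big).$$

Apply this to $Y^\pm=\epsilon Z'\pm\tilde g$, where $\epsilon$ is a random sign and $\tilde g\sim N(0,I-E[Z'Z'^\top])$. We have $2Z'Z'^\top\preceq Y^+Y^{+\top}+Y^-Y^{-\top}$, and $\max_i|\tilde g_i|^2\le4N$ except with probability $1/d$. Setting entries to zero can only lower the norm. So the set $\mathcal E=\{z:\|\sum_i z_iz_i^\top\|\le K_0N\}$ has probability at least $1-3/d$, for some $K_0=K_0(\nu)\ge1$.

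Talagrand (1995, Theorem 3.1.1) proves that, on a product space and for every integer $q\ge2$,

$$E\,q^{f(z)}\le P(\mathcal E)^{-q},\qquad f(z)=\min_{y^1,\dots,y^q\in\mathcal E}\#\{i:z_i\notin\{y^1_i,\dots,y^q_i\}\}.$$

Take $q=2c$ and $\Lambda^2=2cK_0N/d$. Then $j(z)\le f(z)$, and the claim follows. ∎

*Proof of Lemma 5.1:* Take $\tau=1/(2c)$ in the definition of $\chi$. For $a\ge1$, let $D_a$ have Fourier transform $\hat w(\eta\xi)e^{a^2\xi^2/2}$. Then $\int D_a=1$, and bounding thirteen derivatives of the transform gives

$$\int(1+|x|)^{11}|D_a(x)|\,dx\le M_a:=\exp(Ka^2/\eta^2). \tag{5}$$

If $y\sim N(q,a^2)$, then $x\mapsto E\,D_a(x-y)$ is the density of $q+\eta W$.

*Independent scalar observations.* Adding and subtracting one independent copy of $\sigma g/\sqrt d$ turns the input into two independent $\sqrt2\sigma$-views $Y,Y'$ of $\lambda$. Draw $z$ as above, and output zero if it is not good. Otherwise, let $A$ have rows $z_i^\top/\sqrt d$, and form

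$$y=\sqrt d\,AY+\sqrt2\sigma(\Lambda^2I-AA^\top)^{1/2}g .$$

Given $z$, the $y_i$ are independent $N(\langle\lambda,z_i\rangle,a^2)$, where $a=\sqrt2\sigma\Lambda\le K\sigma^2$.

*Gradient.* Let $\mu_y$ be the image under $\psi$ of the signed measure $D_a(x-y)dx$, and put

$$\rho_y=(1-c)\delta_0+c\,\mu_y*\chi .$$

This measure has total mass 1. Since $\delta_0\le\chi/(1-\tau)$,

$$\rho_y\ge\Big(c\mu_y-\frac{c-1}{1-\tau}\delta_0\Big)*\chi .$$

The measure in parentheses is supported on $[-1,1]$, has mass at least $1/2$, and has norm at most $3cM_a$. By Lemma 5.2, $\rho_y*\phi_v$ is a probability density for every $y$ when $v=(Kc^2M_a)^3$. Draw independent $u_i$ from the densities $\rho_{y_i}*\phi_v$, and set

$$O=\frac1N\sum_iu_iz_i+\frac{v\sqrt d}{N}(\Lambda^2I-A^\top A)^{1/2}g .$$

For $x\in\mathbb R^d$, let $Q_x$ be the law of $\{\psi(\langle\lambda,x\rangle+\eta W)+\xi\}x/N$, where $\xi\sim\chi$ is independent. Given a good $z$, the Gaussian parts of $O$ sum to isotropic noise, so $O$ has law

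$$R_z=\Big(\mathop{\ast}_{i=1}^N\{(1-c)\delta_0+cQ_{z_i}\}\Big)*N\big(0,v^2\Lambda^2dN^{-2}I\big).$$

This formula defines a signed measure for every $z$, and a probability measure for good $z$. Separating the $j(z)$ offending factors therefore gives $\|R_z\|\le(2c)^{j(z)}$. By Lemma 5.3, the law of $O$ differs from $ER_z$ in norm by at most

$$E\big[1+(2c)^{j(z)};\,j(z)\ge1\big]\le3E\big[(2c)^{j(z)}-1\big]\le Kc/d .$$

Since $Q_0=\delta_0$, each of the independent factors in $R_z$ has expectation

$$(1-1/c)\delta_0+c^{-1}\{(1-c)\delta_0+cEQ_{Z'}\}=EQ_{Z'}.$$

Thus $ER_z$ is the law of a $(v\Lambda d/N)$-view of

$$\hat G=\frac1N\sum_{i=1}^N\{\psi(\langle\lambda,Z_i'\rangle+\eta W_i)+\xi_i\}Z_i',$$

a gradient based on $N$ samples that were never drawn. Its bias for $G(\lambda)$ is at most $P(Z'\ne Z)^{1/2}\le\eta$, and its total variance is at most $2d/N$. Hence $E|\hat G-G(\lambda)|^2\le3\eta^2$.

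The vector $Y'$ is independent of $O$. Up to the error $Kc/d$, the vector $Y'-hO$ is therefore an $a'$-view of $\lambda-h\hat G$, for a known $a'\le\exp(K\sigma^5)$.

*Projection.* Multiply this view by $\sqrt d$. For each coordinate $y$, let $\mu'_y$ be the image of $D_{a'}(x-y)dx$ under $x\mapsto x_+$. After centering at $y_+$, it obeys the moment bound (5). By Lemma 5.2 we can draw from $\mu'_y*\chi*\phi_{v'}$ with $v'=\exp^{(3)}(\sigma)$, which exceeds $(KcM_{a'})^3$.

Do this independently for all coordinates and divide by $\sqrt d$. An $a'$-view of any vector $u$ becomes a $v'$-view of the vector with coordinates

$$\{(\sqrt d\,u_j+\eta W_j)_++\xi_j\}/\sqrt d .$$

Its mean squared distance from $u_+$ is at most $K\eta^2$. This proves (a).

*Value.* Form the $y_i$ as before and output

$$\frac cN\sum_{i\text{ marked}}\int\ell(x)D_a(x-y_i)\,dx .$$

At a cost of $Kc/d$ in probability, we may suppose that the $y_i$ have the stated conditional law for every $z$. The mean is then $E\ell(\langle\lambda,Z'\rangle+\eta W)$, which is within $K\eta(1+|\lambda|)$ of the target. The variance is at most

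$$KcN^{-1}M_a^2(1+|\lambda|+a)^2\le\eta^2(1+|\lambda|)^2,$$

because $d\ge\exp^{(3)}(\sigma)$. Chebyshev's inequality gives (b). ∎

### B. Proof of Theorem 2

We hide a sign in the mean of a market so that problem (2) recovers it while the samples do not. Matching two priors on smooth functions, as in Lepski, Nemirovski, and Spokoiny (1999), conceals a sign once. The construction below repeats the concealment $k$ times and gains an exponential each time.

A *decoder of width $m$* consists of a square matrix $B$, a matrix $U$ with $m$ rows, a random integer vector called the *seed*, and a fixed affine map from the seed to a vector $a$. Only the law of the seed depends on the message $b\in\{\pm1\}^m$. Write

$$\lambda^\circ=\arg\min_{\lambda\ge0}|B\lambda-a|^2,$$

and let $H_b$ be the law of the seed plus $\sigma g$. We will use the optimality inequality

$$|B\lambda-a|^2\ge|B\lambda^\circ-a|^2+|B(\lambda-\lambda^\circ)|^2\qquad(\lambda\ge0). \tag{6}$$

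**Lemma 5.4** There are absolute constants $\tau\le10^{-3}$ and $K$ with the following property. Let $V_0=\sigma\ge K$ and $V_j=\exp(V_{j-1}/4)$. For every $k\ge1$ there is a decoder of width $m\le2V_{k-1}^9$ such that, for all messages $b,b'$:

(i) $U\lambda^\circ\in[-1,1]^m$ always, and with probability at least $1-\tau/2$ it differs from $b$ in at most $\tau m$ coordinates.

(ii) $\|H_b-H_{b'}\|\le V_k^{-4}$.

(iii) $\|B-I\|\le1/2$ and $\|U\|\le K$. The dimension of $B$ and $E|a|^2$ are at most $K^km$. The linear part of the map from seed to $a$ has norm at most $K^k$.

To deduce the theorem, choose $\sigma$ so that $V_k=d$. Iterating $V_{j-1}=4\log V_j$ gives $\log^{(k)}d\le\sigma\le8\log^{(k)}d$. The decoder has dimension at most $2K^k(4\log d)^9\le d$.

Take the direct sum of as many independent copies as fit in $\mathbb R^d$, padding the remaining coordinates with $B=I$ and $a=0$. Keep the notation $B,U,a,\lambda^\circ$ for the sum. Its width $M$ is at least $d/(2K^k)$.

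Set every message coordinate equal to one uniform random sign $b$. By (i), (iii) and Markov's inequality, with probability at least $0.98$,

$$b\langle\mathbf 1,U\lambda^\circ\rangle\ge M/2,\qquad|a|^2\le100K^kd . \tag{7}$$

For a small absolute constant $t>0$, put

$$\mu_\pm=B^\top a\pm tU^\top\mathbf 1,\qquad Q_\pm=\max_{\lambda\ge0}\{2\langle\mu_\pm,\lambda\rangle-|B\lambda|^2\},$$

and let $Q_0$ be the value at $t=0$. Evaluating at $\lambda^\circ$ for the lower bound, and using (6) for the upper bound, we get

$$0\le Q_\pm-Q_0\mp2t\langle\mathbf 1,U\lambda^\circ\rangle\le4t^2\|U\|^2M .$$

On (7), it follows that $b(Q_+-Q_-)\ge M/K$.

For a large absolute constant $K_1$, define two arms by

$$Z_\pm=\tfrac12(B^\top g-\kappa\mu_\pm),\qquad\kappa^2=K_1^{-k}\min\{1/d,\ 1/(n\sigma^2)\}.$$

Their covariance $B^\top B/4$ has condition number at most 9. On (7), $|\kappa\mu_\pm|\le1/10$. For a unit vector $\lambda$, the $L^3$ norm of $\langle\lambda,Z_\pm\rangle$ is then at most $(1.5\cdot1.17+0.1)/2<1$. The mean of its positive part is at least $(0.5\cdot0.39-0.1)/2>1/25$. So A1 and A2 hold.

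By (2), the squared Sharpe ratios are $\kappa^2Q_\pm\le1/25$. By (3), arm $b$ is better by at least $\kappa^2M/K$. This exceeds $\varepsilon$ once the constant in the theorem is large enough.

A sample from either arm is a known affine function of $g-\kappa a$. The mean of $n$ copies of this vector is sufficient for the seed. By (iii) and the choice of $\kappa$, that mean can be generated from the seed plus $\sigma g$ by an affine map and further Gaussian noise. By (ii), the laws of the algorithm's output under $b=1$ and $b=-1$ therefore differ in norm by at most $d\cdot d^{-4}$.

The algorithm thus returns arm $b$ with probability at most $1/2+d^{-3}$. Success probability $2/3$ on every instance satisfying (7) would make this at least $0.98\cdot2/3$, a contradiction. ∎

It remains to construct the decoders. A *code* for a sign $b$ is a random integer $q$ with

$$P(q=j)=2w(j)\,I((-1)^j=b).$$

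By Poisson summation, these are probability laws. They are symmetric and have finite tenth moments.

**Lemma 5.5** Let $V\ge1$, and let $f$ be entire with $|f|\le2$ on $|\operatorname{Im}z|\le V$. Then the values of $Ef(q)$ under the two codes differ by at most $Ke^{-2V}$.

*Proof of Lemma 5.5:* The difference is $2\sum_j(-1)^jw(j)f(j)$. This is twice the sum of the residues of $\pi w(z)f(z)/\sin\pi z$ in the strip. On its boundary lines, $\int|w|\le Ke^V$ and $|\sin\pi z|\ge\sinh\pi V$. The contributions of vertical segments at distant half-integers tend to zero. Since $\pi-1>2$, the bound follows. ∎

*Proof of Lemma 5.4:* We choose constants in this order: $\tau$ small, $R=\tau^{-1/3}$, $J=\lceil R^{10}\rceil$, an integer $L$ with $P(|q|>L)\le\tau^3$ for both codes, $\gamma$ small, and finally the lower bound on $\sigma$. Constants written $K_0$ do not depend on these choices.

Fix a piecewise linear function

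$$\Psi(y)=\sum_lu_l(y-t_l)_+$$

with finitely many pieces and values in $[-1,1]$, such that $\Psi(y)=(-1)^j$ whenever $|y-j|\le1/4$ for an integer $|j|\le L$. For a vector $y$, let $\Gamma(y)=(y_j-t_l)_{j,l}$. For an array $\lambda$, let $U\lambda=(\sum_lu_l\lambda_{j,l})_j$. Then $U\,\Gamma(y)_+=(\Psi(y_j))_j$.

*The case $k=1$.* Let $m=1$, let the seed be a code $q$ for $b$, and put $B=I$ and $a=\Gamma(q)$. Properties (i) and (iii) are immediate. The density $\phi_\sigma(\cdot-z)$ is entire in $z$ and has $L^1$ norm $\exp((\operatorname{Im}z)^2/2\sigma^2)$. Apply Lemma 5.5 with $V=\sigma$ to its integral against any function bounded by 1. This gives $\|H_1-H_{-1}\|\le Ke^{-2\sigma}\le V_1^{-4}$.

*The next decoder.* Suppose the $k$th decoder is built. Write $V=V_k$, so that $m\le V$. The new width is $M=m\lceil V^8\rceil\le2V^9$. Fix an $M\times JM$ matrix $A$ with orthonormal rows such that:

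1. Its entries have modulus at most $M^{-1/3}$.
2. Its columns have squared norm at most $2/J$.
3. Each submatrix with at most $\tau M$ rows and $2\tau JM$ columns has squared norm at most $K_0\tau\log(1/\tau)$.

For large $M$, the first $M$ rows of a Haar orthogonal matrix $\mathcal O$ have these properties with high probability. The first two follow from concentration on the sphere. The third is an uncertainty principle of the kind used by Lyubarskii and Vershynin (2010). To obtain it, apply $P(|\langle u,\mathcal Ov\rangle|>x)\le2e^{-JMx^2/2}$ to $1/4$-nets of unit vectors on all pairs of supports. There are at most $(K_0/\tau)^{4\tau JM}$ pairs of net points.

To encode $b\in\{\pm1\}^M$, draw independent codes $q_j$ for the $b_j$, and put $x=\sqrt JA^\top q$. Given $q$, draw independent signs $\beta_i$ with means $\theta(x_i/R)$, where

$$\theta(u)=\frac{8\sin u-\sin2u}{18},\qquad|\theta(u)|\le\tfrac12,\qquad|3\theta(u)-u|\le K_0|u|^5 .$$

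Cut $\beta$ into $JM/m$ blocks of length $m$, and encode them independently with the old decoder. The resulting seeds together form the new seed.

Let $\bar B,\bar U,\bar a,\bar\lambda$ denote the matrices, vector and minimizer of this direct sum of old decoders. Put $P=3RJ^{-1/2}A\bar U$. The new problem is

$$\min_{\lambda,\lambda'\ge0}\ \gamma^{-2}|\bar B\lambda-\bar a|^2+|\lambda'-\Gamma(P\lambda)|^2, \tag{8}$$

with readout $U\lambda'$. Let $\Gamma_0$ be the linear part of $\Gamma$. In the variables $(\lambda/\gamma,\lambda')$, problem (8) has the required form with

$$B=\begin{pmatrix}\bar B&0\\-\gamma\Gamma_0P&I\end{pmatrix},\qquad a=\begin{pmatrix}\bar a/\gamma\\\Gamma(0)\end{pmatrix}.$$

*Property (iii).* The variables fall into layers, and each readout uses only the last layer. So $B-I$ maps each layer into the next, and its norm is the largest norm of these maps. That is at most $1/2$ for small $\gamma$. The dimension per unit width, $E|a|^2$ per unit width, and the norm of the seed map each grow at most geometrically in $k$.

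*Property (i).* At the solution of (8), $\lambda'=\Gamma(P\lambda)_+$. The readout is therefore $(\Psi((P\lambda)_j))_j\in[-1,1]^M$. We have $|P\bar\lambda|\le3R\sqrt M$, so comparing with the feasible point $(\bar\lambda,0)$ and using (6) gives $|\lambda-\bar\lambda|\le K\gamma\sqrt M$. Here $K$ does not depend on $\gamma$. Decompose

$$P\lambda-q=J^{-1/2}A(3R\beta-x)+3RJ^{-1/2}A(\bar U\bar\lambda-\beta)+P(\lambda-\bar\lambda). \tag{9}$$

Coordinate $j$ is decoded correctly if $|q_j|\le L$ and each term of (9) has modulus at most $1/12$ there. We bound the number of exceptions for each term.

For the first term, Rosenthal's inequality and property 2 give $Ex_i^{10}\le K_0$. Separating $\beta$ from its conditional mean, the expected squared norm of the term is at most

$$K_0(R^2/J+R^{-8})M\le K_0\tau^{8/3}M .$$

By Markov's inequality, except with probability $K_0\tau^{5/3}\le\tau/4$, at most $\tau M/3$ coordinates have either this term above $1/12$ or $|q_j|>L$.

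For the second term, condition on $\beta$. The old decoders fail (i) independently, each with probability at most $\tau/2$, and there are at least $V^8$ of them. By Chebyshev's inequality, except with probability $\tau/4$, at most a fraction $\tau$ fail. Then $\bar U\bar\lambda-\beta$ has at most $2\tau JM$ nonzero entries, each of modulus at most 2. If the term exceeded $1/12$ on $\lceil\tau M/3\rceil$ coordinates, property 3 would give

$$\frac{\tau M}{432}\le72R^2\tau M\cdot K_0\tau\log(1/\tau).$$

This is false for small $\tau$, because $R^2\tau=\tau^{1/3}$.

The third term has norm at most $K\gamma\sqrt M$. For small $\gamma$, it exceeds $1/12$ on at most $\tau M/3$ coordinates. Together these bounds prove (i).

*Property (ii).* Fix all the codes but $q_j$, and replace $q_j$ by a complex variable $z$. The mean of $\beta_i$ becomes an entire function $\theta_i(z)$. The law of the noisy seed extends to the complex measure

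$$\mathcal H(z)=\bigotimes_{\text{blocks }I}\ \sum_{\beta\in\{\pm1\}^I}p_{I,z}(\beta)H_\beta,\qquad p_{I,z}(\beta)=\prod_{i\in I}\frac{1+\beta_i\theta_i(z)}2,$$

where $H_\beta$ belongs to the old decoder.

Let $|\operatorname{Im}z|\le V$ and $z_0=\operatorname{Re}z$. By property 1, $V\sum_{i\in I}|A_{ji}|\le V^{-2/3}$. Hence $|\theta_i(z)-\theta_i(z_0)|\le KV|A_{ji}|$. Since $|\theta_i(z_0)|\le1/2$,

$$\left|\frac{p_{I,z}(\beta)}{p_{I,z_0}(\beta)}-1\right|\le\kappa_I:=KV\sum_{i\in I}|A_{ji}|,\qquad\sum_I\kappa_I^2\le KV^2m\le KV^3 .$$

The factor for block $I$ at $z_0$ is a probability measure. Relative to it, the factor at $z$ has a density $1+D$ with $ED=0$ and $|D|\le\kappa_I$. The coefficients $p_{I,z}-p_{I,z_0}$ sum to zero, so for any fixed $\beta'$, the old property (ii) gives

$$E|D|=\Big\|\sum_\beta(p_{I,z}-p_{I,z_0})(\beta)\,(H_\beta-H_{\beta'})\Big\|\le\kappa_IV^{-4}.$$

Using $|1+D|\le1+\operatorname{Re}D+|D|^2/2$, the factor has norm at most $1+\kappa_I^2V^{-4}/2$. Multiplying over blocks gives

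$$\|\mathcal H(z)\|\le e^{K/V}\le2\qquad(|\operatorname{Im}z|\le V).$$

By Lemma 5.5, changing $b_j$ changes the law of the noisy seed by at most $Ke^{-2V}$. Changing the $M$ coordinates one at a time costs at most $KMe^{-2V}\le e^{-V}=V_{k+1}^{-4}$. This proves (ii) and completes the induction. ∎
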